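# Optimal Row–Column Composite Likelihood Estimation of Probit Models with Crossed Random Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Composite likelihoods for crossed random effects become scalable by examining one row or one column of the data at a time. We find what this restriction costs when estimating the slopes of a probit model with $N$ observations in $R$ rows and $C$ columns. The all-row-column estimator can be as slow as $\min(R,C)^{-1/2}$. On randomly sampled tables, the smallest sandwich standard error in the whole class has exact order $1/\min(N^{1/2},R,C)$. When $R$ and $C$ grow faster than $N^{1/2}$ we also find the sharp constant, which corresponds to a positive but incomplete share of the fixed effects information. We construct a linear-cost estimator that is root-$N$ consistent and asymptotically normal, and that can be brought arbitrarily close to the bound. The number of observations per row may grow arbitrarily slowly.

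## 1 Introduction

In this paper we determine how well the slopes of a crossed probit model can be estimated by methods that never combine responses from more than one row or one column in a single term. Think of $R$ customers who have given $N\ll RC$ binary ratings to $C$ items. The likelihood is an integral of dimension $R+C$. Bellio, Ghosh, Owen and Varin (2025) avoid it with their all-row-column method, which fits one probit model to the pooled data, one to the rows and one to the columns. They prove that the combined fit is consistent.

Their method belongs to a large class. So do the pairwise likelihood of Bellio and Varin (2005) and every reweighting of either method. We ask whether any member of the class estimates the slopes at the rate $N^{-1/2}$, and which member is best. Neither a row nor a column contains the answer by itself, because each identifies the slopes only up to a scale factor. The scale comes from comparing rows with columns, and so it is exposed to the sampling variation of both sets of random effects.

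That variation can be cancelled exactly when $\min(R,C)$ is at least of order $N^{1/2}$. Below this threshold the obstacle is that rows and columns cannot tell a rescaling of the slopes from a random intercept common to the whole table. Above it, the best variance is given by a projection that involves just one cell of the table. Both sparsity patterns in the simulations of Bellio et al. are above the threshold.

Xu, Reid and Kong (2023) obtain root-$N$ slopes from a row–column composite likelihood for Poisson and gamma responses in complete tables. With their logarithmic link an omitted effect only moves the intercept, so the scale problem does not arise. Wang, Leng and Yin (2026) prove asymptotic normality for a subsampled composite likelihood in dense directed probit networks. Their general rate is governed by the number of nodes. Neither paper optimizes over the class.

Root-$N$ theory for probit slopes is available when the effects are treated as fixed. Fernández-Val and Weidner (2016) cover complete tables with $R$ and $C$ of the same order. Czarnowske and Stammann (2026) allow missing cells, provided that each row and column is observed in a positive fraction of them. The bias in that theory has order $(R+C)/N$, which dominates $N^{-1/2}$ in sparse tables. Bonhomme, Jochmans and Weidner (2026) reduce such biases by higher-order orthogonalization, given estimates of the effects that converge at a polynomial rate. We need no such rate, but we do use the Gaussian distribution of the effects.

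## 2 Row–Column Estimators

### 2.1 Preliminaries

For the $N$ observed pairs $(i,j)$, which we treat as nonrandom, let
$$
Y_{ij}=1\{\mu+x_{ij}^T\beta+a_i+b_j+\varepsilon_{ij}>0\}.
$$
Here $a_i\sim N(0,\sigma_A^2)$, $b_j\sim N(0,\sigma_B^2)$, $\varepsilon_{ij}\sim N(0,1)$ and $x_{ij}\sim\nu$ are all independent, and $\sigma_A,\sigma_B>0$. The distribution $\nu$ on $\mathbb R^p$ has bounded support and nonsingular covariance. Put $\theta=(\mu,\beta,\sigma_A,\sigma_B)$ and $\sigma^2=1+\sigma_A^2+\sigma_B^2$. Row $i$ has $N_{i\bullet}$ observations with total $Y_{i\bullet}$, and column $j$ has $N_{\bullet j}$ observations with total $Y_{\bullet j}$.

A *row–column statistic* is a sum
$$
T=\sum_i F_i(\text{responses in row }i)+\sum_j G_j(\text{responses in column }j)
$$
of square integrable terms. Each term may also depend on the design, on all of the covariates and on the true parameter. We call $T\in\mathbb R^p$ *calibrated* if, with $T$ held fixed,
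$$
\partial E_\theta T/\partial\beta^T=I_p,\qquad \partial E_\theta T/\partial(\mu,\sigma_A,\sigma_B)=0 .
$$
Suppose that an unbiased estimating function $U$ for $\theta$ is a row–column statistic with bread matrix $H$. Then the $\beta$ block of $H^{-1}U$ is calibrated, and its variance is the sandwich variance of the slopes. Bounds on $\mathrm{var}(T)$ therefore apply to every composite likelihood (Lindsay, 1988) built from subsets of rows and subsets of columns.

Our lower bounds allow general designs. The other results use the following condition, which §3 verifies for randomly sampled tables.

**Condition 1.** Every row has $n$ observations, $n\to\infty$ and $C\le R$. With $m=N/C$, the ratios $N_{\bullet j}/m$ are bounded away from zero and infinity.

Let $\hat\gamma=(\hat\gamma_0,\hat\gamma_1)$ be the pooled probit estimate of $\gamma=(\mu,\beta)/\sigma$. The all-row-column slope estimate is $\hat\sigma\hat\gamma_1$ for some $\hat\sigma\ge1$. The oracle of Bellio et al. has the same form with $\hat\sigma=\sigma$.

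**Proposition 1.** *Assume Condition 1, and suppose that $E(x\mid x^T\beta)$ is not an affine function of $x^T\beta$. Then there is a vector $u$ such that, for every choice of $\hat\sigma\geq 1$,*
$$
\lim_{\epsilon\downarrow0}\ \liminf_{N\to\infty}\ \mathrm{pr}\{|u^T(\hat\sigma\hat\gamma_1-\beta)|>\epsilon C^{-1/2}\}=1 .
$$

The proof is in §S4 of the Supplementary Material. The hypothesis is the failure of the linearity condition of Li and Duan (1989). It holds, for instance, for two independent Bernoulli covariates whose slopes are nonzero and unequal in magnitude. Such data carry information about $u^T\beta$ of order $N$, as Theorem 3 will show, and the all-row-column method uses information of order at most $C$.

### 2.2 Two lower bounds

**Theorem 1.** *On every design, every calibrated row–column statistic satisfies*
$$
\mathrm{var}(u^TT)\ \ge\ \tfrac12(u^T\beta)^2\max\bigl(\sigma_A^4/R^2,\ \sigma_B^4/C^2\bigr)\qquad(u\in\mathbb R^p).
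$$

*Proof.* For $0\le\epsilon<1$ let
$$
\theta(\epsilon)=(1-\epsilon)^{-1/2}\{\mu,\ \beta,\ (\sigma_A^2+\epsilon)^{1/2},\ (\sigma_B^2+\epsilon)^{1/2}\}.
$$
Multiply the latent variables of this model by $(1-\epsilon)^{1/2}$. Given the covariates, they then have means $\mu+x_{ij}^T\beta$ and variance $\sigma^2+\epsilon$. Their covariance is $\sigma_A^2+\epsilon$ within a row and $\sigma_B^2+\epsilon$ within a column. The same moments arise at $\theta$ if $\mu$ is replaced by $\mu+\epsilon^{1/2}\xi$, with a single $\xi\sim N(0,1)$ for the whole table. The two models therefore give $T$ the same expectation.

Differentiating at $\epsilon=0$ and using calibration gives $u^T\beta=\partial^2E_\theta(u^TT)/\partial\mu^2$. A change in $\mu$ is a change in the common mean of the $b_j$, so
$$
u^T\beta=E\Bigl[u^TT\Bigl\{\Bigl(\sum_jb_j/\sigma_B^2\Bigr)^2-C/\sigma_B^2\Bigr\}\Bigr].
$$
The quantity in braces has mean zero and variance $2C^2/\sigma_B^4$. Apply the Cauchy–Schwarz inequality, and repeat with the $a_i$. ∎

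The second bound is described by one generic cell $(x,y,a,b)$, with distribution $P$. Write $w=(x,y)$, $t=\mu+x^T\beta$ and $\eta=t+a+b$. The score for $\eta$ is
$$
s=s(y,\eta)=\frac{\varphi(\eta)\{y-\Phi(\eta)\}}{\Phi(\eta)\Phi(-\eta)} .
$$
We need three closed subspaces of $L^2(P)$:

- $\mathcal H$ is the closure of the functions $f(w,a)+g(w,b)$;
- $\mathcal N$ is the closure of the functions $s\{k_A(a)+k_B(b)\}$, with $k_A$ and $k_B$ smooth and compactly supported;
- $\mathcal M=\mathcal H\cap\mathcal N^\perp$.

Informally, a long row reveals its $a_i$ and a long column reveals its $b_j$, so a row–column statistic acts like a sum of terms from $\mathcal H$. Those terms must be orthogonal to $\mathcal N$ if the random effects are not to dominate the variance.

With $\Pi$ denoting coordinatewise projection, define
$$
\psi_*=\Pi_{\mathcal M}(xs),\qquad I_{\rm rc}=E(\psi_*\psi_*^T),\qquad I_{\rm fe}=\mathrm{var}\{\Pi_{\mathcal N^\perp}(xs)\}.
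$$
The matrix $I_{\rm fe}$ is the usual two-way fixed effects information per observation.

**Theorem 2.** *The matrices $I_{\rm rc}$ and $I_{\rm fe}-I_{\rm rc}$ are positive definite. On any sequence of designs with $R+C=o(N)$, calibrated row–column statistics satisfy*
$$
\liminf_{N\to\infty}N\,\mathrm{var}(u^TT)\ \ge\ u^TI_{\rm rc}^{-1}u\qquad(u\in\mathbb R^p).
$$

The proof is in §S2. It uses only the calibration for $\beta$, so the bound also holds when the intercept and the variance components are known.

### 2.3 A scalable estimator that approaches the bound

Assume Condition 1. We first construct a statistic at a given value of $\theta$.

A *seed* is a function $\psi_0=f_0(w,a)+g_0(w,b)$ with values in $\mathbb R^p$. Both parts are bounded and have bounded derivatives of every order in their second argument, and these derivatives vanish outside a bounded interval. The simplest seed is $\psi_0=yx$. We also allow combinations of finitely many seeds with coefficients continuous in $\theta$, so that weights can be chosen from the data.

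For a function $\chi$ of one cell, let $D\chi=\chi|_{y=1}-\chi|_{y=0}$. Then
$$
E(\chi s\mid x,a,b)=\varphi(\eta)\,D\chi. \tag{1}
$$
Let $\tilde P$ be the distribution of $(x,a,b)$ reweighted by $\varphi(\eta)$, with expectation $\tilde E$. Put $q_A(a)=\mathrm{pr}(y=1\mid a)$ and $q_B(b)=\mathrm{pr}(y=1\mid b)$.

*Step 1: orthogonalize the seed.* Let $h_A(a)+h_B(b)$ be the least squares fit to $D\psi_0$ under $\tilde P$. It can be found by backfitting, which converges geometrically. With $\bar f_0(a)=E(\partial_af_0\mid a)$, set
$$
f(w,a)=f_0(w,a)-y\,h_A(a)+\int_0^a(q_Ah_A'-\bar f_0),
$$
and define $g$ in the same way from $g_0$, $h_B$ and $q_B$. Then subtract $E(f+g\mid x)$ from $f$, and put $\psi=f+g$.

*Step 2: insert estimates of the effects.* Let
$$
\hat a_i=q_A^{-1}\Bigl(\frac{Y_{i\bullet}+1}{n+2}\Bigr),\qquad \hat b_j=q_B^{-1}\Bigl(\frac{Y_{\bullet j}+1}{N_{\bullet j}+2}\Bigr).
$$
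The error in row $i$ is $\Delta_i=\sum_j\{f(w_{ij},\hat a_i)-f(w_{ij},a_i)\}$. It depends slightly on each $b_j$ in the row, and this dependence accumulates along a long column. We let the column cancel it. For an observed pair $(i,j)$ define
$$
\pi(b)=E(\Delta_i\mid b_j=b)-E\Delta_i,\qquad g_n(w,b)=\pi(b)+\frac{\pi'(b)}{q_B'(b)}\{y-q_B(b)\},
$$
and set
$$
S(f,g)=\sum_{ij}\{f(w_{ij},\hat a_i)+g(w_{ij},\hat b_j)-g_n(w_{ij},\hat b_j)\}. \tag{2}
$$

*Step 3: remove the sensitivity to $\sigma_A$.* With $k(b)=\tilde E(a\mid b)$, let
$$
f^\dagger=ya-\int_0^aq_A,\qquad g^\dagger=-y\,k(b)+\int_0^bq_Bk' .
$$
Put $S=S(f,g)-\alpha\,S(f^\dagger,g^\dagger)$, where $\alpha\in\mathbb R^p$ makes $\partial E_\theta S/\partial\sigma_A=0$.

The estimator needs a pilot value. We take $\hat\gamma$, and estimate $\sigma_A^2/\sigma^2$ by equating the proportion of within-row pairs having both responses equal to one with its expectation. Within-column pairs give $\sigma_B^2/\sigma^2$. We round the resulting estimate of $\theta$ to a grid of mesh $C^{-1/2}$ and call it $\tilde\theta$.

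We assume that $\nu$ is known or has finite support. In the second case we estimate it by the sample frequencies, rounded to mesh $N^{-1/2}$, and treat it as a further part of $\theta$.

Now construct $S$ at $\tilde\theta$. Let $M(\theta)=E_\theta S$ with that $S$ held fixed, and let $M_\beta$ be its Jacobian in $\beta$ at $\tilde\theta$. The estimator is
$$
\hat\beta=\tilde\beta+M_\beta^{-1}\{S-M(\tilde\theta)\}. \tag{3}
$$
It may be defined arbitrarily if a step fails, an event whose probability tends to zero.

Let $Q$ count the rectangles in the design, meaning the choices of two rows and two columns for which all four cells are observed. Write
$$
J=E(\psi x^Ts),\qquad V=J^{-1}E(\psi\psi^T)J^{-T}.
$$

**Theorem 3.** *Assume Condition 1.*

*(a) The seed $yx$ has nonsingular $J$ at every $\theta$. At each $\theta$ there are seeds for which $V$ is arbitrarily close to $I_{\rm rc}^{-1}$.*

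*(b) Any seed with nonsingular $J$ yields a calibrated row–column statistic with*
$$
\mathrm{var}(T)=O\{N^{-1}+Q/(nN)^2\}.
$$
*If $Q=o(n^2N)$, then $N\,\mathrm{var}(T)\to V$.*

*(c) If $J$ is nonsingular and $Q=o(n^2N)$, then $N^{1/2}(\hat\beta-\beta)$ converges in distribution to $N(0,V)$, and $V(\tilde\theta)$ is consistent for $V$.*

The proof is in §S5. For the seed $yx$, the statistic $S$ involves the responses only through $\sum x_{ij}Y_{ij}$ and the row and column totals. Given the pilot, these few summaries are enough for the rate $N^{-1/2}$.

Computing $S$ takes one pass through the data for the totals and one for (2). The functions in (2) can be tabulated once. The mean $M$ and its gradient are binomial sums of integrals over a single cell. There are $O(m)$ column sizes with $O(m)$ possible totals each, and $m^2=o(N)$ in case (c). Counting a function evaluation or such an integral as one operation, the cost of (3) is $O(N)$. Our analysis treats the integrals as exact.

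## 3 Randomly Sampled Tables

Bellio et al. simulate tables with $R=N_0^\rho$ and $C=N_0^\kappa$, observing each cell independently with probability proportional to $N_0/(RC)$. Suppose that $0<\kappa\le\rho<1<\rho+\kappa$.

Delete observations at random until every row is as short as the shortest one. By Chernoff's bound this discards $o_p(N)$ observations, and Condition 1 then holds with probability tending to one. Given $n$, the remaining rows are independent uniform subsets of the columns. Hence $E(Q\mid n)\le R^2C^2(n/C)^4=n^2m^2$, and $Q/(nN)^2=O_p(C^{-2})$. Theorems 1–3 now match.

**Corollary 1.** *Consider these tables, with limits taken in probability over the design. If $u^T\beta\ne0$, the infimum of $\mathrm{var}(u^TT)$ over calibrated row–column statistics has exact order $N^{-1}+C^{-2}$. If $\kappa>1/2$, then for every $u$ it is asymptotic to $u^TI_{\rm rc}^{-1}u/N$, and Theorem 3(c) applies.*

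The two patterns of Bellio et al. are $(\rho,\kappa)=(0.56,0.56)$ and $(0.88,0.53)$. For covariates as in Proposition 1, the squared error of the all-row-column slopes is at least of order $N^{-0.56}$ and $N^{-0.53}$, respectively. That of (3) is of order $N^{-1}$.

When $\beta=0$ we can compare the bound directly with the full likelihood. Let $\bar s=\sup|\partial_\eta^2s|$, which is numerically about $0.296$.

**Proposition 2.** *Let $\beta=0$. Under Condition 1 the efficient information for $\beta$ in the full likelihood is $N\{I_{\rm fe}+o(1)\}$. Moreover $I_{\rm rc}=e\,I_{\rm fe}$ for a scalar $e$ with*
$$
1-\tfrac{\pi}{2}\,\bar s^{\,2}\sigma_A^2\sigma_B^2\,\sigma\exp\{\mu^2/(2\sigma^2)\}\ \le\ e\ <\ 1 .
$$

The proof is in §S6. With the intercept $\mu=-1.2$ of those simulations, $e>0.997$ at $(\sigma_A,\sigma_B)=(0.5,0.2)$ and $e>0.69$ at $(1,1)$. Separating rows from columns always loses some information, but in this null case the loss is of the order of the product of the two variances.

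## 4 Discussion

Theorems 1 and 2 concern sandwich variances, the customary measure of a composite likelihood (Godambe, 1960; Varin, Reid and Firth, 2011). They do not constrain an estimator whose leading term is nonlinear in row–column statistics. Below the threshold of Theorem 1 such terms may help, much as the squared grand mean does in the analysis of variance.

We have assumed bounded covariates that vary independently from cell to cell. The proof of Theorem 1 works for any fixed covariates, but the other results do not cover attributes of a customer or an item, such as those in the Stitch Fix data. We have not analysed an unknown continuous $\nu$, and we report no simulations.

We close with some related work. Lindsay, Yi and Sun (2011) discuss the choice and weighting of likelihood components in general. Bartolucci et al. (2017) combine row and column likelihoods in a latent Markov model. Gao and Owen (2020) bound the efficiency of one-factor generalized least squares in the linear crossed model. For the full likelihood, see Jiang (2013, 2025) and Lyu, Sisson and Welsh (2024).

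Several of our tools are classical. Step 1 is a Neyman (1959) orthogonalization, computed by the alternating projections of Breiman and Friedman (1985). Projections on sums of two subspaces appear in Bickel, Ritov and Wellner (1991). Rounding the pilot is Le Cam's device (van der Vaart, 1998, §5.7).

## Supplementary Material

Throughout, $K$ is a constant and $L(\cdot)$ is a bound of the form $K(1+|\cdot|)^K$. Both may change from line to line, and both are locally uniform in $\theta$. Vectors are handled coordinatewise, $\|\cdot\|$ is the $L^2$ norm, and statements about rows also hold for columns.

We use two elementary facts.

* **(F1)** If $E(\chi\mid a)=E(\chi\mid b)=0$, then the variables $\chi_{ij}=\chi(w_{ij},a_i,b_j)$ are uncorrelated.
* **(F2)** If $H$ is symmetric in $k$ independent and identically distributed variables, then its Hoeffding component on any $l$ of them has variance at most $\mathrm{var}(H)/\binom kl$.

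### S1 The orthogonalized seed

Under $\tilde P$,
$$
b\mid x,a\ \sim\ N\{-\varrho_B(t+a),\ \varrho_B\},\qquad \varrho_B=\sigma_B^2/(1+\sigma_B^2). \tag{S1}
$$
We have $q_A(a)=E\,\Phi\{(t+a)/(1+\sigma_B^2)^{1/2}\}$ and $q_A'(a)=E\{\varphi(\eta)\mid a\}$. Put $v_A=q_A(1-q_A)$, and note that $v_A\le|y-q_A|$. Since $t$ is bounded, the Mills ratio estimate $\varphi(z)\asymp(1+|z|)\Phi(z)\Phi(-z)$ gives
$$
q_A'\asymp(1+|a|)v_A,\qquad |q_A^{(l)}|\le L(a)v_A\quad(l\le3),\qquad v_AE(s^2\mid a)\le Kq_A'^2. \tag{S2}
$$
For the last bound, use (S1) and $E(s^2\mid a)\asymp q_A'\,\tilde E(1+|\eta|\mid a)$.

If $|G(x,b)|\le L(b)$, then $\tilde E(G\mid a)$ is *tempered*: it is smooth, and it and all its derivatives have polynomial growth. Indeed, differentiating $E\{G\varphi(\eta)\mid a\}/q_A'(a)$ only introduces polynomials in $\eta$, and (S1) controls their conditional moments.

Call $f$ *admissible* if
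$$
|f|\le L(a),\qquad |\partial_a^lf|\le L(a)|y-q_A(a)|\quad(l=1,2,3),\qquad E(\partial_af\mid a)=0 .
$$
If $f$ and $g$ are admissible, then (1) gives
$$
\frac{d}{da}E(f+g\mid a)=E\{(f+g)s\mid a\}=q_A'(a)\,\tilde E\{D(f+g)\mid a\}. \tag{S3}
$$

**Lemma S1.** *Step 1 produces admissible $f$ and $g$. Their sum $\psi$ is continuous in $\theta$, lies in $\mathcal M$, and has mean zero given each one of $x$, $a$ and $b$. The seed can be chosen to make $\|\psi-\psi_*\|$ arbitrarily small.*

*Proof.* Let $\mathcal Kr=\tilde E\{\tilde E(r\mid b)\mid a\}$ for functions $r(a)$. By (S1), this Markov operator satisfies $\mathcal K|a|\le\varrho_A\varrho_B|a|+K$. For starting points in any bounded set, its transition density is bounded below on $[0,1]$. These are the drift and minorization conditions of Harris' theorem (Hairer and Mattingly, 2011). It gives $\zeta<1$ such that
$$
|\mathcal K^lr(a)|\le K\zeta^l(1+|a|)\sup|r|\qquad\text{whenever }\tilde Er=0 .
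$$
The drift factor $\varrho_A\varrho_B$ is the product $\tau_A^2\tau_B^2$ of Bellio et al.

Put $d_A=\tilde E(D\psi_0\mid a)$, $d_B=\tilde E(D\psi_0\mid b)$ and $r=d_A-\tilde E(d_B\mid a)$. The functions
$$
h_A=\sum_{l\ge0}\mathcal K^lr,\qquad h_B=d_B-\tilde E(h_A\mid b)
$$
solve the normal equations $\tilde E(D\psi_0-h_A-h_B\mid a)=\tilde E(D\psi_0-h_A-h_B\mid b)=0$. They grow at most linearly, so those equations show that they are tempered. The series converges locally uniformly, so they are continuous in $\theta$.

Now $\partial_af=\partial_af_0-\bar f_0-(y-q_A)h_A'$. The first two terms have bounded support in $a$, so $f$ is admissible by (S2). Since $D\psi=D\psi_0-h_A-h_B$, equation (S3) shows that $\psi\perp\mathcal N$ and that $E(\psi\mid a)$ and $E(\psi\mid b)$ are constant. The final centring makes these constants zero. Thus
$$
\psi=\mathcal C\{\psi_0-(y-q_A)h_A-(y-q_B)h_B\}, \tag{S4}
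$$
where $\mathcal C$ is the orthogonal projection that removes functions of $x$ alone, $a$ alone and $b$ alone. Such functions lie in $\mathcal M$ and are orthogonal to $xs$, so $\mathcal C\psi_*=\psi_*$.

Seeds are dense in $\mathcal H$. Choose one with $\|\psi_0-\psi_*\|\le\epsilon$. For a function of $a$ define
$$
\|r\|_*^2=E(v_Ar^2)\asymp\tilde E\{r^2/(1+|a|)\},
$$
and likewise for a function of $b$. Because $\psi_*\perp\mathcal N$, we have $d_A=E\{(\psi_0-\psi_*)s\mid a\}/q_A'$. The Cauchy–Schwarz inequality and (S2) give $\|d_A\|_*\le K\epsilon$, and similarly $\|d_B\|_*\le K\epsilon$.

Since $t$ is bounded, the density $\tilde p(a,b)$ is a nonsingular bivariate normal density times $\exp\{O(1+|a|+|b|)\}$. Its margins have the corresponding form. Therefore
$$
\iint(1+|a|+|b|)\,\frac{\tilde p(a,b)^2}{\tilde p(a)\tilde p(b)}\,da\,db<\infty .
$$
So conditional expectation from either effect to the other is a Hilbert–Schmidt operator from $\|\cdot\|_*$ into $L^2(\tilde P)$.

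In particular $\mathcal K$ is compact on $L^2(\tilde P)$. It is self-adjoint and nonnegative, and it fixes only constants because $\tilde p>0$. Its norm on centred functions is therefore below one. It follows that $\|r\|_*\le K\epsilon$, and that $\sum_{l\ge1}\mathcal K^lr$ has $L^2(\tilde P)$ norm at most $K\epsilon$. Hence $\|h_A\|_*+\|h_B\|_*\le K\epsilon$. Finally $\|(y-q_A)h_A\|=\|h_A\|_*$, so (S4) gives $\|\psi-\psi_*\|\le K\epsilon$. ∎

### S2 Proof of Theorem 2

*Positivity.* For the seed $yx$, equation (1) and the normal equations give
$$
J=E\{\varphi(\eta)\}\ \tilde E\{(x-h_A-h_B)(x-h_A-h_B)^T\}.
$$
This is positive definite, because $\tilde P$ has the same null sets as $P$ and no $u^Tx$ with $u\ne0$ is a function of $(a,b)$. As $\psi\in\mathcal M$, we also have $J=E(\psi\psi_*^T)$. So $u^T\psi_*\neq0$ for $u\ne0$.

*The strict gap.* Let $e=\Pi_{\mathcal N^\perp}(u^Txs)$. Then $u^T(I_{\rm fe}-I_{\rm rc})u=\|e-\Pi_{\mathcal M}e\|^2$. Suppose this vanishes, so that $e\in\mathcal H$.

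Additivity in $(a,b)$ survives almost everywhere limits. Hence $e=sW$ with $W=u^Tx-k_A(a)-k_B(b)$ for some measurable $k_A$ and $k_B$. Also, for almost every $x$ and both values of $y$, the function $sW$ is additive in $(a,b)$.

Fix such an $x$. The difference between the values of $s(1,\eta)W$ at two typical points $b\ne b'$ is then constant in $a$. Since $s(1,\cdot)$ is strictly monotone, this relation can be solved for $k_A$, which therefore has a smooth version. The same holds for $k_B$. Taking the mixed derivative in $a$ and $b$ gives
$$
W\,\partial_\eta^2s(y,\eta)-(k_A'+k_B')\,\partial_\eta s(y,\eta)=0\qquad(y=0,1).
$$
The determinant of this system is analytic in $\eta$. At $\eta=0$ it is nonzero, because
$$
\partial_\eta s(y,0)=-2/\pi,\qquad \partial_\eta^2s(y,0)=(2y-1)(2/\pi)^{1/2}(4/\pi-1).
$$
So $W=0$ almost surely. This makes $u^Tx$ constant, and hence $u=0$.

*The bound.* Fix $c\in\mathbb R^p$ and $\epsilon>0$. The function $c^T(xs-\psi_*)$ lies in $\mathcal M^\perp$, which is the closure of $\mathcal H^\perp+\mathcal N$. So we can write
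$$
c^Txs=\chi+r+s\{k_A(a)+k_B(b)\},
$$
with $\|\chi-c^T\psi_*\|<\epsilon$, $r\in\mathcal H^\perp$, and $k_A,k_B$ smooth and compactly supported. Let $Z=u^T(T-ET)$. Calibration and Fisher's identity give $u^Tc=E(Z\sum_{ij}c^Tx_{ij}s_{ij})$. We bound the three parts of this expectation.

First, $\chi$ has mean zero given $a$ and given $b$, because $s$ has mean zero given $(x,a,b)$ and $r\perp\mathcal H$. By (F1), $|E(Z\sum\chi_{ij})|\le N^{1/2}\|\chi\|\,\|Z\|$.

Second, $E(Zr_{ij})=0$. Given all covariates, $a_i$ and the responses in row $i$, the mean of $r_{ij}$ is $E(r\mid w,a)=0$. Given all covariates, all column effects and the responses in another row, it is $E(r\mid x,b)=0$. So $r_{ij}$ is orthogonal to every row term of $T$, and by symmetry to every column term.

Third, $\sum_js_{ij}$ is the conditional score for $a_i$. Integration by parts gives
$$
E\Bigl\{Z\sum_{ij}s_{ij}k_A(a_i)\Bigr\}=E\Bigl[Z\sum_i\{a_ik_A(a_i)/\sigma_A^2-k_A'(a_i)\}\Bigr]=O(R^{1/2})\|Z\|,
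$$
and the columns contribute $O(C^{1/2})\|Z\|$.

Altogether $u^Tc\le N^{1/2}\|Z\|\{(c^TI_{\rm rc}c)^{1/2}+\epsilon+o(1)\}$. Take $c=I_{\rm rc}^{-1}u$ and let $\epsilon\to0$. ∎

### S3 Two lemmas about a single row

Consider a row with effect $a$ and cells $w_1,\dots,w_k$. Given $a$, the cells are independent and identically distributed. Let $\hat a$ and $\Delta$ be as in Step 2, and put
$$
\lambda(w,a)=E(\Delta\mid w_1=w,a)-E(\Delta\mid a).
$$

**Lemma S2.** *Let $f$ be admissible. For each $r\geq 2$ we have $E(|\Delta|^r\mid w_1,a)\le L(a)$ for all $k$. Moreover $k\|\lambda\|^2\to0$ as $k\to\infty$. Both statements are uniform over functions $f$ with a common bound $L$.*

*Proof.* Write $q=q_A(a)$, and change variable to $z=\mathrm{logit}\,q$. By (S2), $dz/da\asymp1+|a|$, and the next two derivatives have polynomial growth. So the admissibility conditions keep their form in $z$. By symmetry in $y$ we may suppose that $q\le1/2$.

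Let $Y_\bullet$ be the row total, $\hat q=(Y_\bullet+1)/(k+2)$ and $\hat z=\mathrm{logit}\,\hat q$. Put $\omega=1+kq$ and $U=1+|Y_\bullet-kq|/\omega^{1/2}$. By Rosenthal's inequality, all moments of $U$ given $(w_1,a)$ are bounded. We claim that
$$
|\hat z-z|\le K(1+|z|)\,U^2\omega^{-1/2}. \tag{S5}
$$
If $kq\ge1$ and $|Y_\bullet-kq|\le kq/2$, then $q/2\le\hat q\le3/4$. In that case $|\hat z-z|\le8|\hat q-q|/q\le16U\omega^{-1/2}$. Otherwise $\omega^{1/2}\le4U$. Since $k+1\le\omega/q$, we then have
$$
|\hat z-z|\le|z|+\log(k+1)\le2|z|+1+8U .
$$
This proves (S5).

For some $\bar z$ between $z$ and $\hat z$,
$$
\Delta=(\hat z-z)\sum_j\partial_zf(w_j,z)+\tfrac12(\hat z-z)^2\sum_j\partial_z^2f(w_j,\bar z).
$$
The terms of the first sum are centred given $a$ and bounded by $L(z)|y_j-q|$. By Rosenthal's inequality, that sum has conditional $L^r$ norm at most $L(z)\omega^{1/2}$. The second sum is at most $L(\bar z)\{Y_\bullet+k\max(q,\hat q)\}\le L(\bar z)\,\omega U$ in magnitude. Together with (S5), these bounds prove the first statement.

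For $a$ in a bounded interval, $\hat z-z$ equals $k^{-1}\sum_j\xi_j$ up to $O(k^{-1})$ in every $L^r$, where $\xi_j=(y_j-q)/\{q(1-q)\}$. One more Taylor term then gives $E\{(\Delta-\Delta^0)^2\mid a\}=O(k^{-1})$, where
$$
\Delta^0=k^{-1}\Bigl(\sum_j\xi_j\Bigr)\sum_j\bigl\{\partial_zf(w_j,z)+\tfrac12\xi_jE(\partial_z^2f\mid a)\bigr\}.
$$
Both sums have centred terms, so $E(\Delta^0\mid w_1,a)$ has conditional variance $O(k^{-2})$. Applying (F2) to $\Delta-\Delta^0$ gives $kE(\lambda^2\mid a)=O(k^{-1})$ on the interval. For all $a$, (F2) gives $kE(\lambda^2\mid a)\le L(a)$. Dominated convergence completes the proof. ∎

To compare $\theta$ with a nearby $\theta'$, we keep the distribution of the effects fixed. We represent $\theta'$ by adding to the linear predictor of cell $j$ the shift
$$
d_j=\mu'-\mu+x_j^T(\beta'-\beta)+(\sigma_A'/\sigma_A-1)a+(\sigma_B'/\sigma_B-1)b_j .
$$

**Lemma S3.** *Let $H$ be a function of $a$ and $(w_j,b_j)_{j\le k}$ that is symmetric in the cells and has a bounded eighth moment at $\theta$. Suppose that $\theta'-\theta=O(\delta)$ and $k\delta^2\to0$. Then:*

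1. *$E_{\theta'}H^4$ is bounded;*
2. *$E_{\theta'}H$ differs from its linear approximation at $\theta$ by $O(k\delta^2)$;*
3. *$E_{\theta'}(H\mid b_1)-E_\theta(H\mid b_1)$ has variance $O(\delta^2)$.*

*Proof.* Use the shifts $\tau d_j$ for $0\le\tau\le1$, and include the latent Gaussian responses in the data. We have $\sum d_j^2\le K\delta^2(k+ka^2+\sum b_j^2)$. The likelihood ratio against $\tau=0$ has second moment $E\exp(\tau^2\sum d_j^2)$, which is therefore bounded. This proves the first claim along the whole path.

The log-likelihood has derivatives $\dot\ell=\sum d_j\varepsilon_j$ and $\ddot\ell=-\sum d_j^2$. Their $L^4$ norms are $O(k^{1/2}\delta)$ and $O(k\delta^2)$. The second claim follows from $d^2E_\tau H/d\tau^2=E_\tau\{H(\dot\ell^2+\ddot\ell)\}$. For the third, $dE_\tau(H\mid b_1)/d\tau=E_\tau(H\dot\ell\mid b_1)$. By (F2) this has variance at most $\|H\dot\ell\|^2/k=O(\delta^2)$.

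If a finitely supported $\nu$ also moves, the likelihood ratio gains a multinomial factor that obeys the same bounds. ∎

### S4 The pilot and Proposition 1

Let $U_0$ stack the average pooled probit score at the true $\gamma$ and the two pair proportions. Changing one $a_i$, one $b_j$ or one $(x_{ij},\varepsilon_{ij})$ changes $U_0$ by $O(R^{-1})$, $O(C^{-1})$ or $O(N^{-1})$, respectively. The Efron–Stein inequality gives $\mathrm{var}(U_0)=O(C^{-1})$.

In the parameters $(\gamma,\sigma_A^2/\sigma^2,\sigma_B^2/\sigma^2)$, the Jacobian of $E_\theta U_0$ is block triangular and free of $N$. It is nonsingular, since the pooled information $H_0$ is positive definite and a bivariate normal orthant probability has a positive derivative in the correlation.

Concavity of the pooled log-likelihood and the delta method now give $\tilde\theta-\theta=O_p(C^{-1/2})$. Multiplying $U_0$ by the inverse of its Jacobian in $\theta$ also gives a row–column statistic $T^0$ with
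$$
\partial E_\theta T^0/\partial\theta^T=I,\qquad \mathrm{var}(T^0)=O(C^{-1}).
$$

*Proof of Proposition 1.* The hypothesis implies that $\beta\ne0$. Put $\bar x=(1,x^T)^T$. For $u\perp\beta$ let $\zeta_u(x)=(0,u^T)H_0^{-1}\bar x$.

Suppose that $E(\zeta_u\mid t)=0$ for every such $u$. Then $E(\bar x\mid t)$ lies in a fixed two-dimensional subspace. The linear functionals giving $1$ and $x^T\beta$ are coordinates on that subspace, because $x^T\beta$ is not constant. So $E(x\mid t)$ would be affine. We may therefore fix $u\perp\beta$ with $E(\zeta_u\mid t)\not\equiv0$.

Let $\varpi(t)=\varphi(t/\sigma)/\{\Phi(t/\sigma)\Phi(-t/\sigma)\}$ and $\chi=\zeta_u\varpi(t)\{y-\Phi(t/\sigma)\}$. The usual expansion of $\hat\gamma$, with (F1), gives
$$
u^T\hat\gamma_1=N^{-1}\sum_jN_{\bullet j}E(\chi\mid b_j)+R^{-1}\sum_iE(\chi\mid a_i)+o_p(C^{-1/2}).
$$
The derivative of $E(\chi\mid b)$ is a Gaussian convolution of the nonzero signed measure $E(\zeta_u\mid t)\varpi(t)P(dt)$, so it does not vanish identically. Hence $C^{1/2}$ times the first sum is asymptotically normal with variance bounded away from zero. The second sum is independent of the first. Finally, $|u^T(\hat\sigma\hat\gamma_1-\beta)|\ge|u^T\hat\gamma_1|$. ∎

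### S5 Proof of Theorem 3

The first claim of (a) was shown in §S2. The second follows from Lemma S1, because $J$ and $E(\psi\psi^T)$ both tend to $I_{\rm rc}$ as $\psi\to\psi_*$.

For (b) and (c), we first work at the parameter value used to construct $S$. All bounds are locally uniform in that value.

*The correction.* Let $(f,g)$ be any admissible pair with $E(f+g\mid b)$ constant. We have $\pi(b)=E(\lambda\mid b)$, and so
$$
h_n:=\pi'/q_B'=E(\lambda s\mid b)/q_B'=\tilde E(D\lambda\mid b).
$$
By Lemma S2, $h_n$ is tempered uniformly in $n$. Since $\partial_bg_n=h_n'(y-q_B)$, the function $g_n$ is admissible uniformly in $n$. Also $E(g_n\mid b)=\pi(b)$, and (S2) gives
$$
\|g_n\|^2=\|\pi\|^2+E(v_Bh_n^2)\le K\|\lambda\|^2=o(n^{-1}). \tag{S6}
$$

*Dependence on single effects.* Put $\chi=f+g-g_n$, and let $\Delta_j'$ be the plug-in error of $g-g_n$ in column $j$. Then
$$
S(f,g)=\sum_{ij}\chi_{ij}+\sum_i\Delta_i+\sum_j\Delta_j'. \tag{S7}
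$$
Let $A_i$ and $B_j$ be the centred conditional expectations of (S7) given $a_i$ and given $b_j$.

In $B_j$, the terms $\pi(b_j)$ from the $\Delta_i$ cancel those from $g_n$ exactly, and only $\Delta_j'$ remains. In $A_i$, the term $g_n$ contributes $o(n^{1/2})$ by (S6), and $\Delta_i$ contributes $O(1)$. Each of the $n$ relevant $\Delta_j'$ contributes $o(m^{-1/2})$ by Lemma S2, and $m\geq n$. Thus, in $L^2$,
$$
B_j=O(1),\qquad A_i=n\{E(f+g\mid a_i)-E(f+g)\}+o(n^{1/2}). \tag{S8}
$$

*Sensitivities.* The derivative of $E_\theta S(f,g)$ in $\sigma_A$ is $\sum_iE\{A_i(a_i^2-\sigma_A^2)\}/\sigma_A^3$. For the pair from Step 1 it is $o(Rn^{1/2})$, by (S8).

The pair $(f^\dagger,g^\dagger)$ is admissible and has $D(f^\dagger+g^\dagger)=a-\tilde E(a\mid b)$. By (S3), its conditional mean given $b$ is constant. By (S3), (S8) and integration by parts, its derivative in $\sigma_A$ is
$$
N\bigl[\sigma_A^{-1}E\{\varphi(\eta)\}\,\tilde E\{a-\tilde E(a\mid b)\}^2+o(1)\bigr],
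$$
whose leading term is positive. Hence $\alpha=o(n^{-1/2})$.

By linearity $S=S(f-\alpha f^\dagger,g-\alpha g^\dagger)$. From now on, (S7) and its notation refer to this pair, so that
$$
\|A_i\|=o(n^{1/2}),\qquad \|B_j\|=O(1),\qquad \|\chi-\psi\|\to0. \tag{S9}
$$

The derivatives of $M$ in $\mu$ and $\sigma_B$ are $\sum_jE(B_jb_j)/\sigma_B^2$ and $\sum_jE\{B_j(b_j^2-\sigma_B^2)\}/\sigma_B^3$. For $\beta$, each $\chi_{ij}$ contributes $E(\chi x^Ts)$. By the Cauchy–Schwarz inequality, each $\Delta_i$ contributes $O(n^{1/2})$ and each $\Delta'_j$ contributes $O(m^{1/2})$. The same argument applies to a finitely supported $\nu$, whose score is orthogonal to $\psi$ because $E(\psi\mid x)=0$. In summary,
$$
M_\beta=NJ+o(N),\qquad M_{\sigma_A}=0,\qquad M_\mu,\ M_{\sigma_B}=O(C),\qquad M_\nu=o(N). \tag{S10}
$$

*The variance.* Let a circle denote removal of the mean and of the projections on single random effects. Then
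$$
S-ES=\sum\chi_{ij}^\circ+\sum A_i+\sum B_j+\sum\Delta_i^\circ+\sum\Delta_j'^{\circ}. \tag{S11}
$$
Two rows are independent given the column effects. Suppose that they share $c$ columns. Only Hoeffding components on at least two shared $b_j$ contribute to the covariance of their $\Delta^\circ$. By (F2), this covariance is at most
$$
K\max_{2\le l\le c}\binom cl\Big/\binom nl\le\frac{Kc(c-1)}{n(n-1)}
$$
in magnitude. The sum of $c(c-1)$ over ordered pairs of distinct rows is $4Q$. So $\mathrm{var}(\sum\Delta_i^\circ)=O(R+Q/n^2)$. The same argument, with the smaller of two column sizes in place of $n$, gives $\mathrm{var}(\sum\Delta_j'^{\circ})=O(C+Q/m^2)$. Using (S9) and (F1),
$$
\Bigl\|S-ES-\sum\psi_{ij}\Bigr\|^2=o(N)+O(Q/n^2). \tag{S12}
$$

Now $T=M_\beta^{-1}(S-M_\mu T^0_\mu-M_{\sigma_B}T^0_{\sigma_B})$ is calibrated. By (S10), the two terms subtracted from $S$ have variance $O(C)=o(N)$. Part (b) follows from (S12) and (F1).

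*Estimated parameters.* Suppose that $Q=o(n^2N)$. Let $c_{jj'}$ be the number of rows shared by columns $j\ne j'$. Then $\sum c_{jj'}=N(n-1)$ and $\sum c_{jj'}^2=4Q+N(n-1)$. The Cauchy–Schwarz inequality gives
$$
m^2\le4Q/(n-1)^2+N/(n-1)=o(N).
$$
With $\delta=C^{-1/2}$ it follows that $m\delta^2\to0$ and $N\delta^2=m=o(N^{1/2})$.

Let $\theta_0$ be the true value. With probability arbitrarily near one, the rounded pilot takes one of a bounded number of values. It therefore suffices to prove (S14) below when $S$ is constructed at a nonrandom $\theta_N=\theta_0+O(\delta)$, with any $\nu$ component within $O(N^{-1/2})$ of the truth.

Apply Lemma S3 to every term of (S7), with $\theta=\theta_N$ and $\theta'=\theta_0$. Its second conclusion and (S10) give
$$
M(\theta_0)-M(\theta_N)=M_\beta(\beta_0-\beta_N)+O(C\delta)+O(N\delta^2)+o(N^{1/2}). \tag{S13}
$$
All three error terms are $o(N^{1/2})$.

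The first conclusion keeps the moments of $\Delta_i$ and $\Delta_j'$ bounded under $\theta_0$. Together with the third, it shows that $A_i$ changes by $O(1+n\delta)$ and $B_j$ by $O(1+m\delta)$. Under $\theta_0$, therefore,
$$
\sum\|A_i\|^2+\sum\|B_j\|^2=o(N)+O(Rn^2\delta^2+Cm^2\delta^2)=o(N)+O(m^2)=o(N).
$$
Express $\chi$ in terms of the true effects. It converges in $L^2(P_{\theta_0})$ to the function $\psi$ constructed at $\theta_0$, by (S6), continuity in $\theta$ and the polynomial bounds. So the argument from (S11) to (S12) applies under $\theta_0$. Substituting (S12) and (S13) in (3) gives
$$
N^{1/2}(\hat\beta-\beta_0)=J^{-1}N^{-1/2}\sum_{ij}\psi_{ij}+o_p(1), \tag{S14}
$$
where $J$ and $\psi$ are evaluated at $\theta_0$.

*Normality.* By the Cramér–Wold device we may take $\psi$ to be scalar. Given all column effects, the sums $\Psi_i=\sum_j\psi_{ij}$ are independent with mean zero. Conditioning on $a_i$ instead shows that $E\Psi_i^4=O(n^2)$, so $\sum_iE\Psi_i^4=o(N^2)$. The sum of the variances given the column effects is
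$$
\sum_jN_{\bullet j}E(\psi^2\mid b_j)+\sum_{j\ne j'}c_{jj'}\,\Gamma(b_j,b_{j'}),
$$
where $\Gamma(b,b')$ is the average over $a$ of $E(\psi\mid a,b)E(\psi\mid a,b')$.

The first term has mean $NE\psi^2$ and variance $O(Nm)$. The kernel $\Gamma$ has mean zero in each argument, so the second term has mean zero and variance $O(Q+Nn)$. Both variances are $o(N^2)$. Lyapunov's theorem, applied conditionally, gives the normal limit. Consistency of $V(\tilde\theta)$ follows from continuity. ∎

### S6 Proof of Proposition 2

At $\beta=0$ the covariates are independent of the responses and the effects. The full score for $\beta$, less $E(x)$ times the score for $\mu$, is $\sum(x_{ij}-Ex)E(s_{ij}\mid Y)$. This is orthogonal to all the nuisance scores.

The totals estimate $a_i$ and $b_j$ consistently, and $s$ is Lipschitz in $\eta$. Hence $\|E(s_{ij}\mid Y)-s_{ij}\|\to0$ uniformly. The efficient information is therefore $N\{\mathrm{var}(x)Es^2+o(1)\}$, and $\mathrm{var}(x)Es^2=I_{\rm fe}$.

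Let $s_0$ be the projection of $s$ on the closure of the functions $f(y,a)+g(y,b)$. Then $(x-Ex)s_0\in\mathcal M$, $(x-Ex)(s-s_0)\in\mathcal H^\perp$ and $E(x)s\in\mathcal N$. So $\psi_*=(x-Ex)s_0$, and $e=1-\|s-s_0\|^2/\|s\|^2$. Theorem 2 gives $e<1$.

Next,
$$
|s(y,\mu+a+b)-s(y,\mu+a)-s(y,\mu+b)+s(y,\mu)|\le\bar s\,|ab|,
$$
so $\|s-s_0\|^2\le\bar s^{\,2}\sigma_A^2\sigma_B^2$. Comparing the bivariate normal probability of a square with that of its inscribed disc gives $4\Phi(\eta)\Phi(-\eta)\le e^{-\eta^2/2}$. Therefore
$$
\|s\|^2\ge(2/\pi)\,Ee^{-\eta^2/2}=(2/\pi)\,\sigma^{-1}\exp\{-\mu^2/(2\sigma^2)\}.\qquad∎
$$
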